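# A Half-Sample Law for the Condensed Nearest Neighbor Rule at Smooth Noise-Free Class Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much is lost when a classifier is trained only on the prototypes selected by the condensed nearest neighbor (CNN) rule. We consider two noise-free classes in $R^d$, $d\ge2$, that meet along a $C^2$ boundary. The $n$ samples are drawn independently from a bounded, compactly supported density that is continuous at almost every boundary point and positive at one such point. They are scanned in order, using the absorption criterion of either CNN or generalized CNN (GCNN).

One scan keeps only $O_P(n^{1-1/d})$ samples. We prove that, within distance $O(1/n)$ of the boundary, these prototypes are nevertheless asymptotically indistinguishable from a sample of size $n/2$. For a finite-dimensional kernel that represents the boundary uniquely up to scale, the hard-margin support vector machine trained on them therefore has asymptotically the same distribution as one trained on $n/2$ samples. Further scans can only shrink its feasible set.

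If the boundary is a Hölder graph of any order $\beta>1$ and the density is bounded below, the prototypes also preserve the minimax rate of the full sample. No reduction method with a smaller size exponent does so for all $\beta>1$.

## 1. Introduction

Instance-based data reduction has two uses. One is to shrink a nearest neighbor classifier, which was the purpose of the CNN rule (Hart [1]). The other is to prepare a small training set for a more expensive learner. Chou, Kuo, and Chang [2] pursued both. They introduced GCNN, which strengthens the absorption criterion of CNN, and proved its consistency for bounded classes at a positive distance. They then trained a support vector machine (SVM) on the prototypes. On the three datasets for which they could train the full SVM, CNN kept about an eighth of the samples, while the SVM error grew by factors of only 2.2, 2.1, and 1.2. This suggests that a condensed set is worth far more to a second learner than its size indicates. We ask how many samples it is worth.

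Later studies of this procedure are experimental, and their verdicts differ (Angiulli and Astorino [3], Gamboni et al. [4]). The theory of condensing concerns the number of prototypes and the nearest neighbor classifier that they define (Gottlieb et al. [5], Flores-Velazco and Mount [6], Kerem and Weiss [7]). Guarantees for a subsequent learner are available when the selection is designed for that purpose, by using the learner's kernel (Tsang et al. [8]) or by attaching importance weights (Mineiro and Karampatziakis [9]).

The closest result is due to Fithian and Hastie [10]. Their local case-control sampling exactly doubles the asymptotic variance of a correctly specified logistic regression, given a consistent and independent pilot estimate in the same model. We obtain a factor of two for CNN, which uses no pilot, weights, or knowledge of the learner. We know of no earlier comparison theorem of this kind for CNN.

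We assume two noise-free classes that touch along a smooth boundary, and a density satisfying the conditions of Section 2. Our results are the following. First, one scan retains asymptotically a random half of the samples lying within $O(1/n)$ of a $C^2$ boundary. The fraction does not depend on the dimension $d\ge2$, the density, or the shape of the boundary. Second, if a finite-dimensional kernel represents that boundary uniquely up to scale, then the hard-margin SVM trained after one scan is asymptotically equivalent to the SVM trained on $n/2$ samples. This covers the linear kernel with a flat boundary, and the polynomial kernel with an irreducible boundary of the same degree. Third, if the boundary is a Hölder graph and the density is bounded below, every graph in the same class that separates the prototypes attains the minimax rate of the full sample. Fourth, the exponent in the size bound $O_P(n^{1-1/d})$ is the smallest one for which this is possible at all orders of smoothness above one.

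Section 2 defines the algorithm and the assumptions. Section 3 proves the half-sample law. Section 4 applies it, and the lemmas behind it, to learners trained on the prototypes. Section 5 discusses the scope of the results.

## 2. The Scanning GCNN Algorithm

Let $S_n=\{x_1,\dots,x_n\}$ be independent samples in $R^d$, $d\ge2$, with a bounded and compactly supported density $f$. The label of $x$ is $l(x)=\operatorname{sign}F(x)$, where $F$ is $C^1$ and $\nabla F\ne0$ on the *boundary* $\Gamma=\{F=0\}$. We always assume that $f$ is bounded away from zero near some point of $\Gamma$. Theorems 1 and 2 also require the following condition.

**(A)** $F$ is $C^2$, and $f$ is continuous at almost every point of $\Gamma$ with respect to surface measure.

Let $\Gamma_+$ be the set of points of $\Gamma$ at which $f$ is continuous and positive. The *depth* of a point is its distance to $\Gamma$, and $B(z,r)$ denotes an open ball.

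Given a set of prototypes, let $s_y(x)$ be the distance from $x$ to the nearest prototype with label $y$, or $\infty$ if there is none. Put $s(x)=\min_y s_y(x)$. A point $x$ with label $y$ is *absorbed with margin* $m\ge0$ if $s_y(x)<\infty$ and
$$s_{-y}(x)-s_y(x)>m. \qquad (1)$$
GCNN takes $m=\rho\delta_n$, where $\rho\in[0,1)$ is fixed and $\delta_n$ is the least distance between samples with different labels. CNN is the case $\rho=0$. We study the following algorithm.

S1 *Initiation*: Start with no prototypes.

S2 *Scan*: Visit $x_1,\dots,x_n$ in order, and add each sample that is not absorbed by the current prototypes.

S3 *Repetition*: Repeat S2 until a scan adds nothing.

We write $U_n^1$ for the prototypes after the first scan and $U_n\supset U_n^1$ for the final prototypes. This is Hart's order of selection combined with the criterion of [2]. The implementation in [2] instead draws one unabsorbed sample per label in each round; we do not analyze that order.

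The *reach* of $x$ is the closed ball with center $x$ and radius $s(x)+m$, computed just before $x$ is examined. Unless there are no prototypes, $x$ is added exactly when its reach contains a prototype with the other label. Two facts follow.

**(R1)** The reach of an added point meets $\Gamma$.

**(R2)** Suppose that two prototype sets coincide on the reach of $x$, computed for one of them. Then they make the same decision about $x$.

## 3. Retention of Boundary Samples

A sample very close to $z\in\Gamma$ is typically added when the prototype nearest to $z$ has the other label. We want to show that the label of this prototype is asymptotically a fair coin. There are two obstacles. The scan could stall, because prototypes that are nearly mirror images make very few mistakes. An early imbalance between the labels could also persist. Lemmas 2 and 3 deal with stalling, and Lemmas 4 to 6 show that the scan forgets its past.

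### 3.1. Preliminaries

Let $x_1,x_2,\dots$ arrive at the times of an independent unit-rate Poisson process. The arrivals then form a Poisson process with intensity $f(x)\,dx\,dt$.

**Lemma 1.** (1) $\delta_n=o_P(n^{-1/d})$. (2) For each fixed $\alpha\in[0,1/2]$, with probability at least $1-2\alpha-o(1)$, $\delta_n$ equals the least distance between differently labeled arrivals during $(\alpha n,n]$. (3) $|U_n|=O_P(n^{1-1/d})$.

*Proof.* (1) Fix $\varepsilon>0$. Where $f$ is bounded below, we can place a diverging number of disjoint balls of diameter $\varepsilon n^{-1/d}$ centered on $\Gamma$. By time $n/2$, each receives both labels with probability bounded away from zero, independently of the others.

(2) The number $N$ of arrivals by time $n$ is $n+O_P(\sqrt n)$. By exchangeability, the closest differently labeled pair among the first $\max(n,N)$ arrivals lies among the first $\min(n,N)$ with probability $1-o(1)$. The two arrival times of the closest pair during $(0,n]$ are uniform on that interval.

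(3) We may assume $m\le n^{-1/d}$. By (R1), prototypes of depth at least $r\ge2m$ are $r/2$-separated. Thus $O(1)$ prototypes have depth at least 1, and $O(r^{1-d})$ have depth in $[r,2r)$ when $r\le1$. Sum over dyadic $r\ge2n^{-1/d}$. Only $O_P(n^{1-1/d})$ samples have smaller depth. ∎

Let $D$ be an open ball or $R^d$. A *run in $D$* is an adapted, increasing family of finite prototype sets, labeled by $l$, with the following properties. At time zero it has at most one prototype in $D$. Afterwards, the points added in $D$ are exactly the arrivals in $D$ that are not absorbed with a given constant margin $m$. Points outside $D$ may be added in any adapted way. We allow any filtration for which the arrivals in $D$ remain Poisson. Let $\tau(w,r)$ be the first time at which $B(w,r)$ contains a prototype.

Fix a bounded open set $O$ on which $f$ is bounded away from zero. A ball is *admissible* if it is centered on $\Gamma$, lies in $D\cap O$, and has radius at most a small constant $r_0$. In such a ball, $\Gamma$ is a graph over its tangent plane, with slope as small as we wish. The positive constants $r_0,c,C$ may depend on $f,F,O$, and the exponent $a$ below, but not on the run. In hypotheses such as $m\le cr$, the constant is sufficiently small.

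Events in distant regions are dependent. To multiply their probabilities, we use a localized form of the upper probability of Shafer and Vovk [11]. For $B\subset D$, a *$B$-wager* is a nonnegative, right-continuous supermartingale of locally finite variation that jumps only when a point arrives in $B$. Let $P_B(E)$ be the infimum of the constants $p$ for which some $B$-wager starts at no more than $p$ and has limit at least 1 on $E$.

Clearly $\Pr(E)\le P_B(E)$. Moreover, $P_B$ is subadditive and does not increase when $B$ is enlarged. For disjoint $B$ and $B'$,
$$P_{B\cup B'}(E\cap E')\le P_B(E)\,P_{B'}(E'). \qquad (2)$$
Indeed, the two wagers have no common jumps, so $d(MM')=M_-\,dM'+M'_-\,dM$. Their product is a nonnegative local supermartingale, and hence a wager.

### 3.2. The scan rarely stalls

**Lemma 2.** (1) Fix $a\in(0,1)$. If $B=B(w,6R)$ is admissible, $r\le R$, and $m\le cr$, then
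$$P_B\{\tau(w,r)>\tau(w,R)+t\}\le C(tr^d)^{-a}.$$
(2) Let $B(w,6r)$ be admissible and $D\cap\operatorname{supp}f\subset B(w,kr)$. If the run starts empty and adds no points outside $D$, then, for every margin, $\Pr\{\tau(w,r)>t\}\le C_k(tr^d)^{-a_k}$ with $a_k>0$.

*Proof.* We first bound the time from $\tau(w,2r)$ to $\tau(w,r)$. Put $A=4r$ and $W=\Gamma\cap B(w,r/2)$. For $v\in W$, define
$$q_\pm=(A-s_\pm(v))_+,\qquad q=\max(q_+,q_-),\qquad g=|q_+-q_-|,\qquad \ell=\log^+\frac{q}{2g},$$
with $\ell=0$ if $q=0$. Let $G$ and $\Lambda$ be the averages of $g$ and $\ell$ over $W$. Initially $\Lambda=0$. We show that $G$ controls both the rate of entry into $B(w,r)$ and the growth of $\Lambda$.

*Entry.* Suppose that $g(v)>0$ and that the prototype nearest to $v$ has label $y$. The same label is nearest at every point at distance less than $g(v)/2$ from $v$. Draw a segment of length $rg(v)/(2A)$ from $v$ into class $-y$, parallel to the normal at $w$. These segments are disjoint and lie in $B(w,r)$, and an arrival on one of them is added. Thus prototypes enter $B(w,r)$ at rate at least $c_1r^{d-1}G$.

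*Growth.* Suppose that $x$ is added, and put $u=A-\|x-v\|$. If $u\le0$, nothing changes at $v$. If $q=0$, or if $x$ has the label nearest to $v$, then $\ell(v)$ does not increase. Otherwise, either nothing changes or the new value is
$$\ell'=\log^+\frac{\max(q,u)}{2|u-q|}.$$
If $\ell'>0$, then $u<2q$, so $\ell'\le\log(q/|u-q|)$. Since $\ell\ge\log(q/2g)$, the increment satisfies
$$\Delta\ell(v)\le\log^+\frac{2g(v)}{|u-q(v)|}$$
in all cases. Now $\int((2g/|u-q|)^a-1)_+\,du=4ga/(1-a)$. Polar coordinates about $v$, and Jensen's inequality over $W$, give
$$\int\big(e^{a\Delta\Lambda}-1\big)_+f(x)\,dx\le C_1\frac{a}{1-a}\,r^{d-1}G, \qquad (3)$$
where $C_1$ does not depend on $a$. In particular, $\Lambda$ stays finite almost surely.

Call a point *shallow* if its depth is at most $\theta r$, and *deep* otherwise. Choose $r_0$ so that the slope of $\Gamma$ is at most $\theta$. The shallow points of $B(v,A)$ then lie within $8\theta r$ of a hyperplane through $v$. They occupy area $O(\theta r^{d-1})$ on each sphere about $v$, so their contribution to (3) is at most $O(\theta)$ times its right side.

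Let $N_t$ count the deep points added in $B(w,5r)$ during $(0,t]$. If $m\le\theta r/2$, they are $\theta r/2$-separated by (R1). Hence $N_t$ is bounded by a constant $N^*$ depending on $\theta$ and $d$. For $\lambda\in(0,1]$, set
$$M_t=\lambda^{N_t}\exp\Big(a\Lambda_t+\frac{c_1}{2}r^{d-1}\int_0^tG_{t'}\,dt'\Big)\,1\{t<\tau(w,r)\}. \qquad (4)$$
Since $\lambda e^z-1\le\lambda(e^z-1)_+$, its drift is at most
$$M_t\,r^{d-1}G_t\Big(\frac{c_1}{2}-c_1+O(\theta+\lambda)\frac{a}{1-a}\Big).$$
For small $\theta$ and $\lambda$, $M$ is therefore a $B(w,6r)$-wager with $M_0\le1$.

From time $\tau(w,2r)$ on, we have $q\ge r$ throughout $W$. Jensen's inequality gives
$$G\ge(r/2)\,e^{-\Lambda}. \qquad (5)$$
Suppose that $\tau(w,r)>\tau(w,2r)+Kr^{-d}$ with $K\ge1$. If $e^\Lambda\ge K^a$ at some time in this interval, then $M$ reaches $\lambda^{N^*}K^{a^2}$. Otherwise, by (5), it reaches $\lambda^{N^*}\exp(cK^{1-a})$. Stopping $M$ shows that this event has upper probability at most $CK^{-a^2}$. Since $a$ was arbitrary, we may rename $a^2$ as $a$. To obtain (1), apply this bound at all radii $2^jr<R$, allow time $2^{-j-1}t$ at the $j$th radius, and sum.

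For (2), repeat the argument with $A=(k+2)r$ and $\lambda=1$. By (3), a sufficiently small $a$ makes $M$ a supermartingale, with no need to distinguish shallow points. Inequality (5) holds from the first arrival in $D$, and such arrivals occur at rate at least $cr^d$. ∎

Call $z\in\Gamma$ *$(\sigma,\sigma')$-clear* if $\sigma\le s(z)\le\sigma'$ and $|s_+(z)-s_-(z)|\ge\sigma$. At a clear point, two arrivals can force a prototype with either label $y$.

**(P)** Let $z$ be $(\sigma,\sigma')$-clear, with $B(z,2\sigma')\subset D$. Suppose that the next two arrivals in this ball are a point $x'$ with label $-y$ and $\sigma/8\le\|x'-z\|\le\sigma/4$, and then a point $x\in B(z,\sigma/8)$ with label $y$. Then $x$ is added, and it is the only prototype in $B(z,\sigma/8)$.

To verify (P), note that prototypes outside $B(z,2\sigma')$ cannot be nearest to $x$ or $x'$. If the label initially nearest to $z$ is $-y$, it is also nearest to $x$, whether or not $x'$ is added. If it is $y$, then $x'$ is added and becomes the prototype nearest to $x$.

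**Lemma 3.** Let $B=B(w,6r)$ be admissible, $m\le cr$, $0<\varepsilon\le r$, and $t\ge0$. Fix a label $y$, and put $p=c\varepsilon/r\le1/3$. There is a $B$-wager starting at no more than $1-p/2$ whose limit is

- at least $1-p$ if $\tau(w,2r)>t$;
- at least 1 if $\tau(w,2r)\le t$ but, at time $t+r^{-d}$, the ball $B(w,r)$ contains no $y$-prototype with depth in $[c\varepsilon,\varepsilon]$.

*Proof.* Let $\tau=\tau(w,2r)$, and take $M$ from (4). We claim that if $\tau<\infty$ and $M_\tau<2$, then some $v\in W$ is $(\kappa r,5r/2)$-clear at time $\tau$, for a constant $\kappa\in(0,1/8]$.

If $\tau<\tau(w,r)$, then $\Lambda_\tau\le C$, and the claim follows from (5). If $\tau=\tau(w,r)$, then $B(w,2r)$ contains a single prototype, which lies in $B(w,r)$. Any $v\in\Gamma\cap B(w,r/4)$ at distance at least $r/8$ from it will do.

Consider the event that (P) occurs at $v$ within time $r^{-d}$, with $x$ at depth between $\kappa\varepsilon/40$ and $\kappa\varepsilon/20$. The permitted positions of $x$ have volume at least $c\varepsilon r^{d-1}$, so this event has conditional probability at least $p$.

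Hold the capital $1-p+(p/2)M$ until time $\min(\tau,t)$. If $\tau>t$ or $M_\tau\ge2$, stop. Otherwise, multiply the capital by the running conditional probability that the event fails, divided by its value at time $\tau$. The divisor is at most $1-p$, so failure brings the capital to at least 1. ∎

### 3.3. The scan forgets its past

For the rest of Section 3, $F$ is $C^2$, and we use Lemma 2(1) with $a=2/3$.

**Lemma 4.** Let $B=B(z,60R)$ be admissible, $K=tR^d$, and $m\le ct^{-1/d}$. Let $E$ be the event that $\tau(z,R)\le3t/4$ and that some point added in $B(z,2R)$ after time $t$ has a reach of radius greater than $RK^{-1/(8d)}$. Then $P_B(E)\le CK^{-1/4}$.

*Proof.* We may assume that $K$ is large. Put $\sigma=RK^{-1/(8d)}$ and $r=RK^{-1/(4d)}$. Then $tr^d=K^{3/4}$, and $m/r$ is small. Let $u=c'\sqrt{\sigma r}$ for a small constant $c'$.

Choose a maximal $12r$-separated set of *sites* in $\Gamma\cap B(z,5R)$. There are at most $CK^{1/4}$ sites, and each site $w$ satisfies $\tau(w,6R)\le\tau(z,R)$. By Lemma 2, outside an event of upper probability $CK^{1/4}K^{-1/2}$, the condition $\tau(z,R)\le3t/4$ implies $\tau(w,2r)\le7t/8$ at every site.

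For each site in $B(z,9R/2)$, form the group of sites within distance $u/2$ of it. A group has at least $cK^{1/(16d)}$ members. Multiply their wagers from Lemma 3, with $\varepsilon=r$, and sum over groups and labels. Outside a further event of upper probability $CK^{1/4}\exp(-cK^{1/(16d)})$, the following holds at time $t$: for each group and each label, a prototype with that label and depth at least $cr$ lies within $r$ of a member of the group.

Suppose now that $x$ is as in $E$. Let $v\in B(z,4R)$ be a nearest point of $\Gamma$ to $x$, and let $\nu$ be the unit normal at $v$ pointing to $x$. We have $s(x)>\sigma-m$ and, by (R1), $\|x-v\|\le s(x)+m$. Hence the prototype-free ball $B(x,s(x))$ contains
$$B'=B\big(v+(m+\sigma/4)\nu,\ \sigma/4\big).$$
On the other hand, there is a prototype $x'$ with the label of $x$, depth at least $cr$, and $\|x'-v\|\le u$. Since $\Gamma$ is $C^2$, $(x'-v)\cdot\nu\ge cr-Cu^2$. For small $c'$, it follows that
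$$\|x'-v-m\nu\|^2\le4u^2<\frac{\sigma}{2}\big((x'-v)\cdot\nu-m\big).$$
This says that $x'\in B'$, a contradiction. ∎

Consider now two runs in $D$ with the same arrivals and margin. Let $\bar\tau(z,R)$ be the later of their two times $\tau(z,R)$. A *chain* in a time interval $I$ is a sequence $p_1,\dots,p_k$ with two properties. The points $p_1,\dots,p_{k-1}$ were added at decreasing times in $I$, each by one of the runs. For $i<k$, the reach of $p_i$ in that run contains $p_{i+1}$.

The chain *crosses* $(z,R)$ if $p_1\in B(z,R)$ and $p_k\notin B(z,2R)$. We may always end a crossing chain at its first point outside $B(z,2R)$. The next proof adapts the renormalization used by Gouéré [12] for continuum percolation, with (2) in place of independence.

**Lemma 5.** If $B(z,60R)$ is admissible, $0<t\le T$, and $m\le cT^{-1/d}$, then
$$\Pr\{\bar\tau(z,R)\le t/4\text{ and a chain in }(t,T]\text{ crosses }(z,R)\}\le C(tR^d)^{-1/8}.$$

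*Proof.* We first treat the interval $(t,(1+\gamma)t]$, where the constant $\gamma>0$ is chosen below. Write $K=tR^d$. Let $E(z,R)$ be the event that $\bar\tau(z,R)\le t(1/2+K^{-1/2})$ and that a chain in this interval crosses $(z,R)$. Let $\pi(R)$ be the supremum of $P_{B(z,60R)}(E(z,R))$ over admissible balls $B(z,60R)$.

Put $R'=R/1000$ and $K'=tR'^d$. Take an $R'/2$-net of $\Gamma\cap B(z,3R)$ of bounded size. Suppose that $K$ is large and $E(z,R)$ occurs. Outside an event of upper probability $CK^{-1/4}$, two further statements hold.

- By Lemma 4, all reaches of points added in $B(z,2R)$ after time $t$ have radius at most $R'/2$.
- By Lemma 2, every net point $w$ has $\bar\tau(w,R')\le t(1/2+K'^{-1/2})$. Indeed, $B(z,R)\subset B(w,4R)$, and the time allowed is at least $tK'^{-1/2}/2$.

The crossing chain then has points whose distances from $z$ are within $R'$ of $1.3R$ and of $1.7R$. By (R1), they lie within $R'$ of net points $w$ and $w'$. Both $E(w,R')$ and $E(w',R')$ occur, and the balls $B(w,60R')$ and $B(w',60R')$ are disjoint subsets of $B(z,60R)$. By (2),
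$$\pi(R)\le C_2\,\pi(R')^2+C_2K^{-1/4}, \qquad (6)$$
where $C_2$ does not depend on $\gamma$.

Choose $K_*$ so large that (6) holds for $K\ge K_*$ and $4C_2^2\,1000^{d/2}K_*^{-1/4}\le1$. A crossing requires an arrival in $B(z,R)$ during the interval, so $\pi(R)\le C\gamma K$. For small $\gamma$, we therefore have
$$\pi(R)\le2C_2K^{-1/4} \qquad (7)$$
when $K_*\le K<1000^dK_*$. Induction using (6) extends (7) to all $K\ge K_*$.

Now cover $(t,T]$ by the intervals starting at $t_j=(1+\gamma)^jt<T$. Put $K_j=t_jR^d$ and $R_j=RK_j^{-1/(16d)}$. Take an $R_j/2$-net of $\Gamma\cap B(z,3R)$ with at most $CK_j^{1/16}$ points. Assume that $\bar\tau(z,R)\le t/4$ and that $K$ is large. By Lemmas 2 and 4 and by (7), the following hold outside an event of probability $CK_j^{1/16-15/64}\le CK_j^{-1/8}$.

- Reaches of points added in $B(z,2R)$ after time $t_j$ have radius at most $R_j/2$.
- Every net point $w$ has $\bar\tau(w,R_j)\le t_j/2$, and no chain in the $j$th interval crosses $(w,R_j)$.

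The part of a crossing chain that belongs to the $j$th interval then starts in some $B(w,R_j)$ and ends in $B(w,2R_j)$. The whole chain moves at most $3\sum_jR_j<R$, which is impossible. Summing the exceptional probabilities proves the lemma. ∎

**Lemma 6.** Let $z\in\Gamma\cap O$ and $\varepsilon>0$. There are $\alpha,\eta,L_0>0$ such that the following holds for every $L\ge L_0$ and all sufficiently large $t$. Take two runs in $D=B(z,Lt^{-1/d})$ that start empty and have a common margin $m\le\eta t^{-1/d}$. Let $E=\{\bar\tau(z,Lt^{-1/d}/6)\le\alpha t\}$. The probability that $E$ occurs and that, at time $t$, some point of $B(z,\eta t^{-1/d})$ is absorbed by just one of the runs is at most $\varepsilon$.

*Proof.* We make $J$ trials, starting at the times $t_j=Q^{j-J-1}t$, $1\le j\le J$. Put $t_{J+1}=t$ and
$$\alpha=Q^{-J}/2,\qquad \sigma_j=\kappa t_j^{-1/d},\qquad \sigma_j'=At_j^{-1/d},\qquad R_j=\sigma_j/2000,\qquad D_j=B(z,60R_j).$$
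We choose $A,\kappa,K,Q,J$ in that order. We then take $L_0=6AQ^{J/d}$, and $\eta\le\kappa/16000$ small enough for the earlier lemmas to apply.

By Lemma 2, a large $A$ makes $\Pr(E\cap\{\bar\tau(z,\sigma'_j)>t_j\})\le\varepsilon/16$. For small $\kappa$, with probability at least $1-\varepsilon/16$, no point arrives in $B(z,\sigma_j)$ by time $t_j$, and no two arrivals in $B(z,2\sigma'_j)$ by that time have distances to $z$ that differ by less than $\sigma_j$. Thus, on $E$ and outside an event of probability $\varepsilon/8$:

(i) At time $t_j$, $z$ is $(\sigma_j,\sigma_j')$-clear for both runs.

Choose $K$ so that the bound $CK^{-1/8}$ of Lemma 5 is at most $\varepsilon/2$. Put $Q=2+K(2000/\kappa)^d$, so that $t_{j+1}-2t_j=KR_j^{-d}$. Trial $j$ *succeeds* if (i) holds together with the following.

(ii) During $(t_j,2t_j]$, exactly two points arrive in $B(z,2\sigma_j')$. They form the pattern (P), and the second lies in $B(z,R_j/4)$.

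(iii) During $(2t_j,t_{j+1}]$, no point arrives in $B(z,\sigma_j/8)\setminus D_j$.

Given the history up to $t_j$, conditions (ii) and (iii) hold with probability at least some $p>0$ that is independent of $j,J,L,t$. Choose $J$ with $(1-p)^{J/2}\le\varepsilon/4$. By Markov's inequality, the probability that $E$ occurs and (i) fails in more than half of the trials is at most $\varepsilon/4$. Hence $E$ occurs without any success with probability at most $\varepsilon/2$.

Suppose that trial $j$ is the first success. By (P), at time $2t_j$ both runs have the same single prototype in $B(z,\sigma_j/8)$, and it lies in $B(z,R_j/4)$. The reach of every later arrival in $D_j$ lies in $B(z,\sigma_j/8)$. By (iii) and (R2), the runs coincide in this ball until time $t_{j+1}$.

If they differ in $B(z,R_j)$ at time $t$, take a point there that only one run has added. By (R2), its reach contains an earlier point on which the runs differ. Continuing until we leave $B(z,2R_j)$, we obtain a chain in $(t_{j+1},t]$ that crosses $(z,R_j)$.

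Condition on the history up to $2t_j$ and on all arrivals in $D\setminus D_j$. This determines whether $j$ is the first success. Restarted at time $2t_j$, the two processes are runs in $D_j$ with $\bar\tau(z,R_j)=0$. By Lemma 5, the chain exists with conditional probability at most $\varepsilon/2$.

If it does not exist, the runs coincide in $B(z,R_j)$ at time $t$. Since $\eta t^{-1/d}\le R_j/8$, that ball contains the reach of every point of $B(z,\eta t^{-1/d})$. Now apply (R2). ∎

### 3.4. The half-sample law

For $H>0$, define the *boundary layer* $\Sigma_n=\{x\in\operatorname{supp}f:|F(x)|\le H/n\}$.

**Theorem 1.** Assume (A). For all fixed $\rho\in[0,1)$ and $H>0$, the total variation distance between the distributions of
$$U_n^1\cap\Sigma_n\qquad\text{and}\qquad S_{\lfloor n/2\rfloor}\cap\Sigma_n$$
tends to zero as $n\to\infty$.

*Proof.* We may replace $S_n$ by the arrivals during $(0,n]$. By Lemma 1(2), the margin is unchanged with probability $1-o(1)$, and the $O_P(\sqrt n)$ points gained or lost miss $\Sigma_n$ with probability $1-o(1)$.

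Write the position and time of an arrival in $\Sigma_n$ as $x=z+(u/n)\nu(z)$ and $t=vn$. Here $z\in\Gamma$, $\nu(z)$ is the unit normal, and $v\in(0,1]$. In the coordinates $(z,u,v)$, the intensity is uniformly bounded and supported on a fixed bounded set. By (A), it tends to zero at almost every point with $z\notin\Gamma_+$.

We compare each decision with a local one, as in the stabilization method (Penrose and Yukich [13]). Fix $L$, and let $D=B(z,Lt^{-1/d})$. Scan only the arrivals in $D\setminus\Sigma_n$ before time $t$, with margin zero. Let $\xi(z,t)$ be the label of the resulting prototype nearest to $z$, or a fair coin if there is none. Call $(x,t)$ *exceptional* if the true decision differs from the rule "add $x$ exactly when $l(x)\ne\xi(z,t)$."

*Step 1: exceptional arrivals are rare.* Fix $(z,u,v)$ with $z\in\Gamma_+$, let $O$ be a small ball about $z$, and insert $(x,t)$ into the Poisson process. We claim that
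$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\{(x,t)\text{ is exceptional}\}=0. \qquad (8)$$

Compute the margin $m'$ using only arrivals outside $D$. As in Lemma 1(1), the closest differently labeled pair there is at distance $o_P(n^{-1/d})$. The probability that an arrival in $D$, including $x$, has another arrival within $\zeta n^{-1/d}$ is $O(\zeta^d)$. Thus $m'$ equals the true margin with probability $1-o(1)$, whether or not $x$ is inserted.

Given the arrivals outside $D$, we have two runs in $D$ with margin $m'$: the scan of all arrivals, and the scan of the arrivals in $D$ alone. We check that the event $E$ of Lemma 6 is likely. For the local run, this follows from Lemma 2(2) when $L$ is large.

For the full run, take a small $\alpha'\le\alpha$. By Lemma 1(2), except with probability $2\alpha'+o(1)$, the margin equals one that is independent of the arrivals up to time $\alpha't$. Apply Lemma 2(2) at a fixed radius, and then Lemma 2(1), to obtain
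$$\Pr\{\tau(z,Lt^{-1/d}/6)>\alpha't\}\le2\alpha'+C(\alpha'L^d)^{-2/3}+o(1).$$
Let $n\to\infty$, then $L\to\infty$, and then $\alpha'\to0$. Since $\varepsilon$ in Lemma 6 is arbitrary, the probability that the two runs treat $x$ differently vanishes in the limit (8).

Now magnify $D$ by the factor $t^{1/d}$, with $L$ fixed. The arrivals in $D$ before time $t$ converge in total variation to a homogeneous Poisson process of intensity $f(z)$ in a ball of radius $L$. With probability $1-o(1)$, none of them lies in $\Sigma_n$, and their labels are given by the tangent hyperplane at $z$. The magnified margin and the magnified distance $\|x-z\|$ tend to zero, and the limiting process has no distance ties. Hence the local run follows the stated rule with probability $1-o(1)$, apart from the event that $D$ is empty. That event has probability at most $e^{-cL^d}$. This proves (8).

The Mecke formula (Last and Penrose [14], Theorem 4.1) expresses the expected number of exceptional arrivals as the integral of the probability in (8) against the intensity. By the reverse Fatou lemma and dominated convergence, this expectation vanishes in the same double limit.

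*Step 2: the local decisions are fair and independent.* Reflection in the tangent hyperplane preserves the limiting Poisson process, fixes $z$, exchanges the labels, and commutes with the scan. Therefore $\Pr\{\xi(z,vn)=1\}\to1/2$ for all fixed $z\in\Gamma_+$, $v$, and $L$.

Since $d\ge2$, surface measure on $\Gamma$ has no atoms. For fixed $L$, the balls $D$ attached to the arrivals in $\Sigma_n$ are thus disjoint with probability $1-o(1)$. Conditionally on those arrivals, the variables $\xi$ are then independent, because they use only arrivals outside $\Sigma_n$. By dominated convergence, the expected sum of their biases tends to zero.

By the two steps, the added points of $\Sigma_n$ are within $o(1)$ in total variation of an independent thinning with retention probability $1/2$. This thinning is a Poisson process of intensity $(n/2)f$ on $\Sigma_n$. Since $\Sigma_n$ has probability $O(1/n)$, the same process approximates $S_{\lfloor n/2\rfloor}\cap\Sigma_n$ in total variation. ∎

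## 4. Post-Processing Results

### 4.1. Support vector machines

Let $\mathcal H$ be a finite-dimensional space of continuous functions that contains $F$. We say that $\mathcal H$ *represents the boundary uniquely* if every $h\in\mathcal H$ that vanishes on $\Gamma_+$ is a multiple of $F$.

Under (A), $\Gamma_+$ contains almost all of an open piece of $\Gamma$. The condition therefore holds for the affine functions when $F$ is affine. It also holds for the polynomials of degree at most $k$ when $F$ is an irreducible polynomial of degree $k$, since coprime polynomials cannot both vanish on a piece of a hypersurface.

For a training set $S$, define the *feasible set*
$$\mathcal C(S)=\{h\in\mathcal H:\ l(x)h(x)\ge1\text{ for all }x\in S\}.$$
Its members are, up to positive scaling, all functions in $\mathcal H$ that strictly separate $S$. A hard-margin SVM whose kernel and bias term span $\mathcal H$ minimizes a fixed seminorm over $\mathcal C(S)$. Let $\operatorname{err}(h)$ be the error probability of $\operatorname{sign}h$.

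**Theorem 2.** Assume (A), and let $\mathcal H$ represent the boundary uniquely. We can couple $S_n$ with a set $S'$ of $\lfloor n/2\rfloor$ independent samples from $f$ so that
$$\lim_{n\to\infty}\Pr\{\mathcal C(U_n)\subset\mathcal C(U_n^1)=\mathcal C(S')\}=1. \qquad (9)$$
In particular, the total variation distance between the distributions of the hard-margin SVMs trained on $U_n^1$ and on $S_{\lfloor n/2\rfloor}$ tends to zero. Moreover,
$$\sup\{\operatorname{err}(h):h\in\mathcal C(U_n^1)\}=O_P(1/n).$$

*Proof.* Write $\mathcal H=\operatorname{span}(F)\oplus\mathcal H_0$, and let $\|\cdot\|_\infty$ be the supremum over $\operatorname{supp}f$. Every nonzero $k\in\mathcal H_0$ is nonzero somewhere on $\Gamma_+$. By compactness of the unit sphere of $\mathcal H_0$, there are $c_0\in(0,1]$ and finitely many balls $W_i$ with the following properties. They are centered in $\Gamma_+$, and $f$ is bounded below on them. Each nonzero $k\in\mathcal H_0$ has constant sign and satisfies $|k|\ge c_0\|k\|_\infty$ on one of them.

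Call $S\subset\operatorname{supp}f$ *good* if each $W_i$ contains points of $S$ of both labels with $|F|\le c_0H/n$. This depends only on $S\cap\Sigma_n$. For large $n$, a sample of size $\lfloor n/2\rfloor$ is good with probability at least $1-Ce^{-cH}$.

Let $S$ be good, and let $h=bF+k\in\mathcal C(S\cap\Sigma_n)$. In the ball associated with $k$, choose one of these points $x$ with $l(x)k(x)\le-c_0\|k\|_\infty$. Its constraint gives $b>0$ and
$$b\,c_0H/n\ge1+c_0\|k\|_\infty.$$
Hence, for every $x\in\operatorname{supp}f\setminus\Sigma_n$,
$$l(x)h(x)\ge bH/n-\|k\|_\infty\ge1/c_0\ge1.$$
It follows that $\mathcal C(S)=\mathcal C(S\cap\Sigma_n)$, and that every member of this set has error at most $CH/n$.

By Theorem 1, we can make $U_n^1\cap\Sigma_n=S'\cap\Sigma_n$ with probability $1-o(1)$. The equality in (9) and the error bound then hold with probability at least $1-Ce^{-cH}-o(1)$. This proves the last assertion, and letting $H$ grow slowly with $n$ proves the equality in (9). The inclusion holds because $U_n\supset U_n^1$. ∎

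Thus, if $n$ times the error of the full SVM converges in distribution to $Z$, then $n$ times the error of the SVM trained after one scan converges to $2Z$. Any guarantee that holds for all separating functions on $n/2$ samples also holds, up to an event of vanishing probability, for all separating functions on the final prototypes. Because (9) matches entire feasible sets, it holds simultaneously for all kernel parameters that give the same space $\mathcal H$.

### 4.2. Nonparametric boundaries

Fix $\beta>1$ and $A>0$, and put $k=\lceil\beta\rceil-1$. Let $\mathcal G$ consist of the functions on $R^{d-1}$ whose derivatives of orders $0,\dots,k$ are bounded by $A$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $A$. Writing $x=(\bar x,x_d)$, let $F(x)=x_d-\varphi(\bar x)$ with $\varphi\in\mathcal G$. We measure error by the $L^1$ norm on $[0,1]^{d-1}$. With all $n$ samples available, the minimax rate is
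$$\varepsilon_n=n^{-\beta/(\beta+d-1)}$$
(Korostelev and Tsybakov [15]). Condition (A) is not needed here.

**Theorem 3.** Suppose that $f$ is bounded away from zero on a neighborhood of $[0,1]^{d-1}\times[-A,A]$.

(1) Uniformly in $\varphi\in\mathcal G$,
$$\sup\{\|\psi-\varphi\|_1:\ \psi\in\mathcal G,\ \operatorname{sign}(x_d-\psi(\bar x))=l(x)\text{ for all }x\in U_n^1\}=O_P(\varepsilon_n).$$

(2) Consider any method that selects some of the labeled samples and computes an estimate from those alone. Suppose that, for every $\varphi\in\mathcal G$, with probability at least $1/2$ it selects at most $k_n$ samples and has error at most $C\varepsilon_n$. Then, for large $n$,
$$k_n\ge c\,n^{(d-1)/(\beta+d-1)}/\log n.$$

*Proof.* (1) All constants below are uniform over $\mathcal G$. Let $t=\alpha n$ for a small fixed $\alpha$. By Lemma 1, at a cost of $2\alpha+o(1)$ in probability, we may use a margin $m\le ct^{-1/d}$ that is independent of the arrivals up to time $t$, and assume that the prototypes at time $t$ belong to $U_n^1$. Let $E$ be the event that $\tau(w,r_0/6)\le t/4$ for every $w\in\Gamma$ above $[0,1]^{d-1}$. Lemma 2(2), applied to a finite net, gives $\Pr(E)\to1$.

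Divide a dyadic cube $Q\subset[0,1]^{d-1}$ of side $\ell$ into $J^{d-1}$ equal subcubes. Call $Q$ *pinned* if, at time $t$, prototypes of both labels with depth at most $\ell^\beta$ lie above each subcube.

Suppose that $Q$ is pinned and $\psi$ is as in the statement. On each subcube, $\psi-\varphi$ is at most $C\ell^\beta$ somewhere and at least $-C\ell^\beta$ somewhere. On $Q$, it is within $C\ell^\beta$ of a polynomial $P$ of degree at most $k$. By equivalence of norms on polynomials, we can fix $J$ so that $P$ has constant sign and $|P|\ge\frac12\max_Q|P|$ on some subcube. Therefore
$$\max_Q|\psi-\varphi|\le C\ell^\beta. \qquad (10)$$

Choose $a<1$ with $a^2(\beta+d-1)>\beta$, and put $N=t\ell^{\beta+d-1}$. We claim that
$$\Pr(E\cap\{Q\text{ is not pinned}\})\le CN^{-a^2}. \qquad (11)$$
We may assume that $N$ is large. Define $r$ by $tr^d=N^a$, so that $r\le\ell N^{-(1-a)/d}$. Fix a subcube and a label. Above the subcube, place $j\ge c(\ell/r)^{d-1}$ disjoint admissible balls $B(w,6r)$. Call a ball *late* if $\tau(w,2r)>t/2$. By Lemma 2(1) and Markov's inequality, the probability that $E$ occurs and more than $j/4$ balls are late is at most $CN^{-a^2}$.

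Multiply the $j$ wagers of Lemma 3, with deadline $t/2$ and $\varepsilon=\min(r,\ell^\beta)$. The probability that at most $j/4$ balls are late, and that none contains the required prototype at time $t$, is at most
$$(1-p/2)^j(1-p)^{-j/4}\le e^{-pj/8}.$$
Here
$$pj\ge c\min\{(\ell/r)^{d-1},\ \ell^{\beta+d-1}/r^d\}\ge cN^{(1-a)/2}.$$
Summing over subcubes and labels proves (11).

Let $h=t^{-1/(\beta+d-1)}$, and let $Q_\ell(u)$ be the dyadic cube of side $\ell$ containing $u$. Apply (10) to the smallest pinned $Q_\ell(u)$ with $\ell\ge h$, or use $|\psi-\varphi|\le2A$ if there is none. For all eligible $\psi$,
$$|\psi-\varphi|(u)\le Ch^\beta+C\sum_{h\le\ell\le1}\ell^\beta\,1\{Q_\ell(u)\text{ is not pinned}\}.$$
By (11), the integral of the right side over $u$, multiplied by $1_E$, has expectation at most
$$Ch^\beta+C\sum_{\ell\ge h}\ell^\beta(\ell/h)^{-a^2(\beta+d-1)}\le Ch^\beta.$$
Markov's inequality completes the proof, since $\alpha$ is arbitrary.

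(2) The class $\mathcal G$ contains $\exp(c\,\varepsilon_n^{-(d-1)/\beta})$ functions whose pairwise $L^1$ distances exceed twice the permitted error. They are obtained by placing disjoint bumps on a grid of spacing proportional to $\varepsilon_n^{1/\beta}$ and applying the Varshamov–Gilbert bound (Tsybakov [16], chapter 2).

Fix the sample positions and any internal randomness. As $\varphi$ varies, at most $(2n+1)^{k_n}$ labeled lists of length at most $k_n$ can be selected. Each gives an estimate that is accurate for at most one of these functions. Averaging over the functions yields
$$1/2\le(2n+1)^{k_n}\exp\big(-c\,n^{(d-1)/(\beta+d-1)}\big). \qquad ∎$$

The scan does not use $\beta$. As $\beta\downarrow1$, the exponent in Theorem 3(2) tends to $1-1/d$. Hence no method that keeps $O(n^\gamma)$ samples, for a fixed $\gamma<1-1/d$, preserves all the rates that CNN preserves.

## 5. Conclusion

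For two noise-free classes meeting along a smooth boundary, and under the density conditions above, one scan with the CNN or GCNN criterion keeps a vanishing fraction of the data but half of the samples closest to the boundary. For a hard-margin SVM with a finite-dimensional kernel that represents the boundary uniquely, these prototypes are asymptotically worth exactly $n/2$ samples. For Hölder graphs, they preserve the minimax rate.

The results are asymptotic in a fixed dimension, and we do not determine how much the later scans add. They do not cover label noise, the label-by-label selection order of [2], or the soft-margin Gaussian-kernel SVM used in its experiments. The error ratios quoted in the introduction therefore motivate our theorems but are not consequences of them.

## References

[1] P. Hart, "The condensed nearest neighbor rule," *IEEE Trans. Information Theory*, vol. 14, pp. 515-516, 1968.

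[2] C.-H. Chou, B.-H. Kuo, and F. Chang, "The generalized condensed nearest neighbor rule as a data reduction method," *Proc. Int. Conf. Pattern Recognition*, 2006.

[3] F. Angiulli and A. Astorino, "Scaling up support vector machines using nearest neighbor condensation," *IEEE Trans. Neural Networks*, vol. 21, no. 2, pp. 351-357, 2010.

[4] M. Gamboni, A. Garg, O. Grishin, S. M. Oh, F. Sowani, A. Spalvieri-Kruse, G. T. Toussaint, and L. Zhang, "Speeding up support vector machines: Probabilistic versus nearest neighbour methods for condensing training data," *Proc. Int. Conf. Pattern Recognition Applications and Methods*, 2014.

[5] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch, "Near-optimal sample compression for nearest neighbors," arXiv:1404.3368, 2014.

[6] A. Flores-Velazco and D. M. Mount, "Coresets for the nearest-neighbor rule," arXiv:2002.06650, 2020.

[7] O. Kerem and R. Weiss, "On error and compression rates for prototype rules," *Proc. AAAI Conf. Artificial Intelligence*, 2023.

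[8] I. W. Tsang, J. T. Kwok, and P.-M. Cheung, "Core vector machines: Fast SVM training on very large data sets," *J. Machine Learning Research*, vol. 6, pp. 363-392, 2005.

[9] P. Mineiro and N. Karampatziakis, "Loss-proportional subsampling for subsequent ERM," *Proc. Int. Conf. Machine Learning*, 2013.

[10] W. Fithian and T. Hastie, "Local case-control sampling: Efficient subsampling in imbalanced data sets," *Annals of Statistics*, vol. 42, no. 5, pp. 1693-1724, 2014.

[11] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!*, Wiley, New York, 2001.

[12] J.-B. Gouéré, "Subcritical regimes in the Poisson Boolean model of continuum percolation," *Annals of Probability*, vol. 36, pp. 1209-1220, 2008.

[13] M. D. Penrose and J. E. Yukich, "Weak laws of large numbers in geometric probability," *Annals of Applied Probability*, vol. 13, pp. 277-303, 2003.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

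[15] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, New York, 1993.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
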